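\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}{Lemma}[section]
\newtheorem{Cor}{Corollary}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\dist}{dist}
\allowdisplaybreaks

\title{On the location of dimensional facilities\\ with discontinuous utilities and ties}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the bilevel location-allocation problem for dimensional facilities of Mallozzi, Puerto and Rodr\'iguez-Madrena, who proved that it is solvable when utilities are continuous and indifferent customers are negligible. We replace both hypotheses by a necessary and sufficient condition: optimal solutions exist for all densities and costs if and only if the differences between utilities depend continuously in measure on the locations. In particular, any Borel function of a distance is allowed. For utilities that are continuous in measure, we give a grid scheme that converges from below with no assumption on ties or on the room between facilities. For semialgebraic data, we obtain feasible solutions with error $O(N^{-1/2-1/(2d)}\sqrt{\log N})$ from $N$ demand points in $\R^d$, and we show that the exponent is optimal. For polyhedral data these solutions are computed by a mixed-integer linear program of size linear in $N$.
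\end{abstract}

\section{Introduction}

A location-allocation problem asks where to place some servers and how to divide the demand among them. Parks, airports or logistic centers are too large to be treated as points. Such \emph{dimensional facilities} must fit in the region without overlapping, and they displace the demand on the land they take. When the demand is continuously distributed, the best division can be described through optimal transport, both for point facilities \cite{MaPa} and for dimensional ones \cite{MP}.

Mallozzi, Puerto and Rodr\'iguez-Madrena \cite{MPR} combined the two decisions in a bilevel model. A planner locates the facilities, customers go to a cheapest one, and the planner pays for installation, congestion and lost demand. Their main result \cite[Theorem 2.2]{MPR} is that an optimal solution exists in the plane if the utilities are continuous and, for every feasible location, the indifferent customers have zero mass. They also prove that a grid discretization converges, without a rate, if moreover every feasible location is a limit of locations in which the facilities touch neither each other nor the boundary \cite[Theorem 3.1]{MPR}. They leave the relaxation of continuity as an open question.

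These hypotheses exclude common situations. Fares that depend on distance by zones are discontinuous. The rectilinear distance produces ties of positive area, and the optimum may be attained only where this happens (Section \ref{sec:ex}). Facilities that fit tightly cannot be moved apart.

The later results closest to this model that we know of concern other bilevel transport problems. Hillbrecht and Meyer \cite{HM} prove existence when the leader chooses a marginal in a Kantorovich problem with continuous cost, without requiring a unique reply; regularizations of that problem are studied in \cite{HMM}. Acciaio and Neumann \cite{AN} treat a leader who sets prices, with finitely many types and actions. More generally, a closed graph of the reply map is the classical sufficient condition for existence in bilevel programming \cite{Dempe}. These results do not determine which utilities make the location problem solvable. On the numerical side, bounds on the error of demand aggregation are available for many single-level location models \cite{FLRT}. Here the objective depends on market shares, and these may jump when a facility moves.

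We make three contributions. First, we answer the question of \cite{MPR} by characterizing the utilities for which the problem is always solvable, both for given access costs and for all of them (Theorems \ref{thm:U} and \ref{thm:M}). Ties are unrestricted and the dimension is arbitrary. Second, we modify the grid scheme so that it converges without any of the three hypotheses above and gives lower bounds (Theorem \ref{thm:grid}). Third, for semialgebraic data with bounded densities and Lipschitz costs, we give an approximation whose solutions are exactly feasible, with an error bound that is optimal up to a factor $\sqrt{\log N}$ (Theorems \ref{thm:rate}--\ref{thm:milp}). The sampling and Fourier methods in this last part, and the exponent itself, come from discrepancy theory \cite{BC,Mat,Mon}; see \cite{BCT} for recent results on general densities. What we add there is an estimate for the bilevel objective that is insensitive to ties and jumps, and one fixed instance whose optimal value cannot be approximated with a better exponent.

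Section \ref{sec:exist} presents the model and the existence results. Section \ref{sec:grid} contains the grid scheme. Section \ref{sec:sol} gives the error bounds, the mixed-integer linear program (MILP) and an example. Section \ref{sec:concl} closes with some open questions.

\section{The bilevel model and a characterization of existence}\label{sec:exist}

\subsection{The model}

Let $\Omega\subseteq\R^d$ be compact and let $m$ be Lebesgue measure. Each facility $P_1,\dots,P_\rho$ is the closure of a nonempty bounded open connected set and contains the origin, its \emph{root point}. We assume $m(\partial P_i)=0$. This is tacit in \cite{MPR}, where the lost demand is written as a sum over the facilities, and our sufficient conditions for existence do not use it. Put $P_i^z=z+P_i$ and $\Omega_i=\{z:P_i^z\subseteq\Omega\}\subseteq\Omega$. The set of \emph{suitable solutions} is
\[
\Gamma=\{Q=(q_1,\dots,q_\rho)\in\Omega_1\times\dots\times\Omega_\rho:\ \inte P_i^{q_i}\cap\inte P_j^{q_j}=\emptyset\text{ for }i\ne j\},
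\]
and is assumed nonempty. The sets $\Omega_i$ and $\Gamma$ are compact, because leaving $\Omega$ and overlapping are open conditions \cite[Lemmas 2.1 and 2.2]{MPR}. The customers to be served are those in $\Omega(Q)=\Omega\setminus\bigcup_i\inte P_i^{q_i}$.

A customer at $q$ pays $a_i+u_i(q,z)$ to use $P_i^z$. Here $a_i>0$ is the \emph{access cost} and $u_i:\Omega\times\Omega\to\R$ is the \emph{utility}. We only require $u_i(\cdot,z)$ to be Borel for each $z$. Facility $i$ is a cheapest one on the set
\[
T_i(Q)=\{q\in\Omega(Q):\ a_i+u_i(q,q_i)\le a_j+u_j(q,q_j)\text{ for all }j\}.
\]

The \emph{planner's data} are a demand probability measure $\mu=D\,dq$ on $\Omega$, a finite measure $\beta=B\,dq$ on $\Omega$ with $B\geq0$, and nonnegative, nondecreasing, continuous cost functions. These are $I_i$ on $[0,\infty)$ for installation, $C_i$ on $[0,1]$ for congestion, and $L$ on $[0,1]$ for lost demand.

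The lower level problem is to minimize $\sum_i\int_{A_i}[a_i+u_i(q,q_i)]\,d\mu(q)$ over the Borel partitions $A=(A_1,\dots,A_\rho)$ of $\Omega(Q)$. If the utilities are integrable, pointwise minimization shows that its solutions are the partitions with
\[
\mu(A_i\setminus T_i(Q))=0,\qquad i=1,\dots,\rho .
\]
We call such a partition a \emph{best reply} to $Q$, whether or not the utilities are integrable. Set
\[
G(Q)=\sum_{i=1}^\rho I_i(\beta(P_i^{q_i}))+L\Big(\mu\Big(\bigcup_{i=1}^\rho P_i^{q_i}\Big)\Big).
\]
The bilevel problem is
\[
\min\Big\{G(Q)+\sum_{i=1}^\rho C_i(\mu(A_i)):\ Q\in\Gamma,\ A\text{ a best reply to }Q\Big\}.\tag{BL}
\]
The minimum is over pairs $(Q,A)$, so the planner allocates the indifferent customers, as in the MILP of \cite{MPR}. When ties are negligible the best reply is essentially unique and this convention plays no role. We write $\varphi(Q)$ for the infimum over $A$ with $Q$ fixed, and $V=\inf_\Gamma\varphi$.

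Translation is continuous in $L^1(\R^d)$. Hence $Q^n\to Q$ in $\Gamma$ implies
\begin{equation}\label{eq:transl}
m\big(P_i^{q_i^n}\triangle P_i^{q_i}\big)\to0,\qquad m\big(\Omega(Q^n)\triangle\Omega(Q)\big)\to0 .
\end{equation}
By absolute continuity the same holds for $\mu$ and $\beta$. In particular, $G$ is continuous.

\subsection{Resolution via continuity in measure}

We first describe the possible \emph{loads} $(\mu(A_1),\dots,\mu(A_\rho))$. The argument is a simple case of purification for atomless measures \cite{DWW}. For $\emptyset\ne S\subseteq\{1,\dots,\rho\}$, let $Z_S(Q)$ consist of the points of $\Omega(Q)$ whose set of cheapest facilities is exactly $S$. Let $\Delta_S\subseteq\R^\rho$ be the convex hull of the unit vectors indexed by $S$. For a Borel probability measure $\nu$ on $\Omega$, define the polytope
\[
W_\nu(Q)=\sum_S\nu(Z_S(Q))\,\Delta_S .
\]

\begin{Lem}\label{lem:loads}
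The set of load vectors of the best replies to $Q\in\Gamma$ is $W_\mu(Q)$. In particular, the infimum defining $\varphi(Q)$ is attained.
\end{Lem}
\begin{proof}
A best reply divides each $Z_S(Q)$, up to a null set, among the facilities in $S$, so its load vector lies in $W_\mu(Q)$. Conversely, since $\mu$ has a density, parallel hyperplanes cut $Z_S(Q)$ into pieces with any prescribed proportions of its mass. The last assertion follows from compactness of $W_\mu(Q)$.
\end{proof}

\begin{Lem}\label{lem:repair}
Let $Q\in\Gamma$. For each $n$ let $A_1^n,\dots,A_\rho^n$ be disjoint Borel subsets of $\Omega$, and suppose that
\[
\delta_n:=\sum_i\mu(A_i^n\setminus T_i(Q))+\mu\Big(\Omega(Q)\setminus\bigcup_iA_i^n\Big)\to0 .
\]
Then $G(Q)+\liminf_n\sum_iC_i(\mu(A_i^n))\ge\varphi(Q)$.
\end{Lem}
\begin{proof}
Give $A_i^n\cap T_i(Q)$ to facility $i$. The remaining points of $\Omega(Q)$ have mass at most $\delta_n$; give each of them to its cheapest facility of lowest index. This is a best reply to $Q$ whose $i$th load is at most $\mu(A_i^n)+\delta_n$. The result follows because each $C_i$ is nondecreasing and uniformly continuous.
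\end{proof}

The next lemma is the key to necessity. It shows that installation costs can single out any suitable solution, although all facilities share one density $B$ and may cover the same land in several ways.

\begin{Lem}\label{lem:pin}
For every $Q^*\in\Gamma$ there are a bounded density $B\ge0$ and functions $I_i(t)=(t-t_i)_+$ such that $Q^*$ is the only zero of $\sum_iI_i(\beta(P_i^{q_i}))$ in $\Gamma$.
\end{Lem}
\begin{proof}
Write $U(Q)=\bigcup_iP_i^{q_i}$ and $U=U(Q^*)$. We claim that $\mathcal T=\{Q\in\Gamma:U(Q)=U\}$ is finite. If $Q\in\mathcal T$, the lexicographically smallest point of $U$ is the lexicographically smallest point of some $P_i^{q_i}$. Once $i$ is chosen, this determines $q_i$. The interiors of the other facilities miss $P_i^{q_i}$, and each facility is the closure of its interior. So the union of the other facilities is the closure of $U\setminus P_i^{q_i}$. Repeating the argument on this set gives $|\mathcal T|\le\rho!$.

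Choose $\xi\in\R^d$ such that $\xi\cdot(q_i-q_i^*)\ne0$ whenever $Q\in\mathcal T$ and $q_i\ne q_i^*$. Scale it so that $|\xi\cdot q|\le1$ on $\Omega$. Define
\[
B(q)=1+\xi\cdot q\ \text{ on }U,\qquad B(q)=3\ \text{ on }\Omega\setminus U,\qquad t_i=\beta(P_i^{q_i^*}).
\]
Clearly $Q^*$ is a zero. Let $Q\in\Gamma$ be any zero, so that $\beta(P_i^{q_i})\le t_i$ for all $i$. Since $m(U(Q))=\sum_im(P_i)=m(U)$, we have
\[
0\ge\sum_i\big(\beta(P_i^{q_i})-t_i\big)=\beta(U(Q)\setminus U)-\beta(U\setminus U(Q))\ge(3-2)\,m(U(Q)\setminus U)\ge0 .
\]
Thus $U(Q)$ and $U$ differ by a null set. Both are closures of open sets, so they coincide and $Q\in\mathcal T$. Moreover, every term of the sum vanishes. The $i$th term is now $m(P_i)\,\xi\cdot(q_i-q_i^*)$, and the choice of $\xi$ gives $Q=Q^*$.
\end{proof}

\begin{Thm}\label{thm:U}
Fix the region, the facilities, the utilities and the access costs. Problem BL has an optimal solution for every choice of the planner's data if and only if
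\[
m\big(T_i(Q^n)\setminus T_i(Q)\big)\to0\quad\text{for all $i$, whenever $Q^n\to Q$ in $\Gamma$.}\tag{U}
\]
If \textup{(U)} holds, then $\varphi$ is lower semicontinuous, and it is continuous at every $Q$ with $\mu(T_i(Q)\cap T_j(Q))=0$ for all $i\neq j$. If \textup{(U)} fails, then BL has no solution for some data with bounded densities, $L=0$, and convex piecewise linear $I_i$ and $C_i$.
\end{Thm}
\begin{proof}
Assume (U). Let $Q^n\to Q$ and let $A^n$ be a best reply attaining $\varphi(Q^n)$. By (U) and \eqref{eq:transl}, Lemma \ref{lem:repair} applies. As $G$ is continuous, $\liminf\varphi(Q^n)\ge\varphi(Q)$. Hence $\varphi$ attains its minimum on the compact set $\Gamma$, and Lemma \ref{lem:loads} supplies an optimal partition.

Suppose also that the sets $T_i(Q)$ overlap in $\mu$-null sets. Then $\limsup\mu(A_i^n)\le\mu(T_i(Q))$ for each $i$, while $\sum_i\mu(A_i^n)\to\mu(\Omega(Q))=\sum_i\mu(T_i(Q))$. So each load converges to $\mu(T_i(Q))$, and $\varphi(Q^n)\to\varphi(Q)$.

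Now assume that (U) fails for an index $i$ and a sequence $Q^n\to Q^*$. Put $E=\Omega(Q^*)\setminus T_i(Q^*)$. By \eqref{eq:transl}, along a subsequence we have $m(E\cap T_i(Q^n))\ge\theta$ for some $\theta>0$. Take $D=\one_E/m(E)$. Let $\omega^n$ be the load vector of a best reply to $Q^n$ that gives all of $T_i(Q^n)$ to facility $i$. Along a further subsequence $\omega^n\to\bar\omega$, where $\bar\omega_i>0$ and therefore $\sum_{j\ne i}\bar\omega_j<1$. Take $B$ and $I_1,\dots,I_\rho$ from Lemma \ref{lem:pin}, and set
\[
L=0,\qquad C_j(t)=(t-\bar\omega_j)_+,\quad j=1,\dots,\rho .
\]
Then $\varphi(Q^n)\to0$, so $V=0$. Every $Q\ne Q^*$ has positive installation cost. Every best reply to $Q^*$ has loads with $\sum_{j\ne i}\omega_j=1$, so $\omega_j>\bar\omega_j$ for some $j$ and its congestion cost is positive. Thus $V$ is not attained.
\end{proof}

Letting the access costs vary turns (U) into a condition on the utilities alone.

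\begin{Thm}\label{thm:M}
Fix the region, the facilities and the utilities. Problem BL has an optimal solution for all access costs and all planner's data if and only if, for all $i,j$ and all $Q^n\to Q$ in $\Gamma$,
\[
u_i(\cdot,q_i^n)-u_j(\cdot,q_j^n)\longrightarrow u_i(\cdot,q_i)-u_j(\cdot,q_j)\quad\text{in Lebesgue measure on }\Omega(Q).\tag{M}
\]
\end{Thm}
\begin{proof}
By Theorem \ref{thm:U}, we must show that (M) holds if and only if (U) holds for all access costs. Fix $Q^n\to Q$ and write $f_i^n=u_i(\cdot,q_i^n)$ and $f_i=u_i(\cdot,q_i)$.

Assume (M). Every subsequence has a further subsequence along which all the differences converge almost everywhere on $\Omega(Q)$. At a point of $\Omega(Q)\setminus T_i(Q)$ we have $f_i-f_j>a_j-a_i$ for some $j$. At almost every such point the same inequality eventually holds for $f_i^n-f_j^n$, and then the point is outside $T_i(Q^n)$. Dominated convergence and \eqref{eq:transl} give (U).

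Conversely, assume (U) for all access costs. Fix $\eps>0$ and $k\in\Z^\rho$, and put
\[
E_k=\{q\in\Omega(Q):\ \eps k_j\le f_j(q)<\eps(k_j+1)\text{ for all }j\}.
\]
Given $i$, take $a_i=a_0-\eps k_i$ and $a_j=a_0-\eps k_j+\eps$ for $j\ne i$, with $a_0$ so large that all of these are positive. On $E_k$ we have $a_i+f_i<a_0+\eps\le a_j+f_j$, so $E_k\cap T_j(Q)=\emptyset$ for $j\ne i$. By (U) and \eqref{eq:transl}, it follows that $m(E_k\setminus T_i(Q^n))\to0$. On $E_k\cap T_i(Q^n)$, for $j\neq i$,
\[
f_i^n-f_j^n\le a_j-a_i=\eps(k_i-k_j)+\eps<f_i-f_j+2\eps .
\]
Exchanging the roles of $i$ and $j$, we find that the subset of $E_k$ on which $|(f_i^n-f_j^n)-(f_i-f_j)|>2\eps$ has measure tending to zero. Finitely many sets $E_k$ cover $\Omega(Q)$ up to an arbitrarily small measure. This proves (M).
\end{proof}

We say that $u_i$ is \emph{continuous in measure} if $z_n\to z$ in $\Omega_i$ implies $u_i(\cdot,z_n)\to u_i(\cdot,z)$ in Lebesgue measure on $\Omega$. If all utilities have this property, then (M) holds.

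\begin{Cor}\label{cor:borel}
Let $u_i(q,z)=H_i(q,z,g_i(q-z))$, where $g_i:\R^d\to\R$ is Borel and $H_i$ is Borel in its first argument and continuous in the other two jointly. Then $u_i$ is continuous in measure. If all utilities have this form, BL has an optimal solution.
\end{Cor}
\begin{proof}
If $z_n\to z$, then $\arctan g_i(\cdot-z_n)\to\arctan g_i(\cdot-z)$ in $L^1(\Omega)$. So every subsequence has a further one along which $g_i(\cdot-z_n)\to g_i(\cdot-z)$ almost everywhere. Along it, $u_i(\cdot,z_n)\to u_i(\cdot,z)$ almost everywhere.
\end{proof}

The corollary includes all continuous utilities, so it contains \cite[Theorem 2.2]{MPR} and removes its hypothesis on ties. It also covers the service point, Minkowski functional and conservative planner utilities of that paper, with an arbitrary Borel function of the distance in place of a continuous one.

Semicontinuity, on the other hand, is not sufficient. Write $z^{(1)}$ for the first coordinate of $z$. The lower semicontinuous utilities $u_1(q,z)=|q-z|+\one_{\{z^{(1)}>0\}}$ and $u_2(q,z)=|q-z|$ violate (M) for two small discs in $[-1,1]^2$. By Theorem \ref{thm:M}, some instance with these utilities has no solution.

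\section{A discrete scheme that converges from below}\label{sec:grid}

In this section the utilities are continuous in measure, and nothing else is added to the model. We change the discretization of \cite{MPR} in three ways. Facilities are approximated from inside, utilities are replaced by their medians on cells, and the lower level is solved up to a tolerance. Tolerances are a classical way to stabilize bilevel problems \cite{LM}; ours bounds both the excess cost and the mass left unallocated.

Let $\bm\Omega$ be the set of cells $h(k+[0,1)^d)$, $k\in\Z^d$, that meet $\Omega$, and let $\bm\Omega_i$ consist of those that meet $\Omega_i$. For $K\in\bm\Omega_i$ we use the following objects.
\begin{itemize}
\item[--] $z_i^K$ is a point of $K\cap\Omega_i$.
\item[--] $\PP_i^K$ is the union of the cells that lie in $\inte P_i^z$ for every $z\in K$.
\item[--] $v_i^K$ is the step function whose value $v_i^K(R)$ on a cell $R$ is a median of $u_i(\cdot,z_i^K)$ with respect to $\mu$ restricted to $R$. We take the value $0$ if $\mu(R)=0$.
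\end{itemize}
Let $\kappa(f,g)=\min\{\eps\ge0:\mu(|f-g|>\eps)\le\eps\}$ be the Ky Fan metric, which metrizes convergence in $\mu$-measure. The error in the discrete data is
\[
e(h)=\sup\Big\{\max\big\{\kappa(u_i(\cdot,z),v_i^K),\ \mu(P_i^z\setminus\PP_i^K)\big\}:\ 1\le i\le\rho,\ K\in\bm\Omega_i,\ z\in K\cap\Omega_i\Big\}.
\]

\begin{Lem}\label{lem:data}
We have $e(h)\to0$ as $h\to0$.
\end{Lem}
\begin{proof}
Let $z\in K\cap\Omega_i$. A point of $P_i^z$ at $\ell_\infty$-distance more than $2h$ from $\partial P_i^z$ lies in $\PP_i^K$. Therefore
\begin{equation}\label{eq:inner}
m(P_i^z\setminus\PP_i^K)\le m(\partial P_i+[-2h,2h]^d)\to m(\partial P_i)=0,
\end{equation}
which controls the second term in $e(h)$.

The family $\{u_i(\cdot,z):z\in\Omega_i\}$ is $\kappa$-compact. Fix $\eps>0$. By Lusin's theorem there is a finite set of continuous functions on $\Omega$ such that each $f$ in the family satisfies $\mu(X)\le\eps$, where $X=\{|f-g|>\eps\}$, for one of these functions $g$. For small $h$, all of them oscillate by at most $\eps$ on each cell. The cells with $\mu(X\cap R)\ge\mu(R)/2$ have total mass at most $2\eps$. On any other cell, the values of $f$ outside $X$ lie in an interval of length $3\eps$, and this interval contains every median. So $f$ is within $\kappa$-distance $3\eps$ of its step function of medians. Finally, $\kappa(u_i(\cdot,z),u_i(\cdot,z_i^K))\to0$ uniformly for $z\in K\cap\Omega_i$, by uniform continuity on $\Omega_i$.
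\end{proof}

Choose tolerances $\eta_h\ge e(h)$ with $\eta_h\to0$. For Lipschitz utilities, bounded $D$ and convex or polyhedral facilities, a constant multiple of $h$ will do. Problem $\mathrm{RBL}_h$ is to choose cells $K_i\in\bm\Omega_i$, with the sets $\PP_i=\PP_i^{K_i}$ pairwise disjoint, and amounts $x_{iR}\ge0$, $R\in\bm\Omega$, that solve
\begin{align}
\min\quad&\sum_iI_i(\beta(\PP_i))+\sum_iC_i\Big(\sum_Rx_{iR}\Big)+L\Big(\sum_i\mu(\PP_i)\Big)\notag\\
\text{s.t.}\quad&\sum_ix_{iR}\le\mu\Big(R\setminus\bigcup_j\PP_j\Big)&&\text{for all }R,\label{eq:r1}\\
&x_{iR}>0\ \Longrightarrow\ a_i+v_i^{K_i}(R)\le a_j+v_j^{K_j}(R)+2\eta_h&&\text{for all }i,j,R,\label{eq:r2}\\
&\sum_{i,R}x_{iR}+\sum_i\mu(\PP_i)\ge1-2\rho\eta_h.\label{eq:r3}
\end{align}
We denote its optimal value by $V_h$, and write $Q_h=(z_1^{K_1},\dots,z_\rho^{K_\rho})$ for the locations in any optimal solution.

\begin{Thm}\label{thm:grid}
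If the utilities are continuous in measure, then $\mathrm{RBL}_h$ has an optimal solution for every $h>0$, and:
\begin{enumerate}
\item $V_h\le V$ for every $h$, and $V_h\to V$ as $h\to0$;
\item the distance from $Q_h$ to the set of minimizers of $\varphi$ tends to zero;
\item if ties are $\mu$-negligible at every minimizer of $\varphi$, and $\bar Q_h$ is a point of $\Gamma$ nearest to $Q_h$, then $\varphi(\bar Q_h)\to V$.
\end{enumerate}
\end{Thm}
\begin{proof}
Let $(Q,A)$ be feasible for BL and let $K_i$ be the cell containing $q_i$. The sets $\PP_i\subseteq\inte P_i^{q_i}$ are disjoint. The set
$X=\bigcup_i\{|u_i(\cdot,q_i)-v_i^{K_i}|>\eta_h\}$
has mass at most $\rho\eta_h$. Put $x_{iR}=\mu((A_i\cap R)\setminus X)$. Then \eqref{eq:r1} holds. If $x_{iR}>0$, the cell $R$ contains a point of $T_i(Q)\setminus X$, which gives \eqref{eq:r2}. Also
\[
\sum_{i,R}x_{iR}\ge1-\sum_i\mu(P_i^{q_i})-\rho\eta_h\ge1-\sum_i\mu(\PP_i)-2\rho\eta_h ,
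\]
which is \eqref{eq:r3}. By monotonicity, this solution costs no more than $(Q,A)$. The feasible set of $\mathrm{RBL}_h$ is thus a nonempty finite union of polytopes. So the minimum is attained and $V_h\le V$.

Now let $h_n\to0$, and mark optimal solutions by a superscript $n$. Along a subsequence $Q_{h_n}\to Q\in\prod_i\Omega_i$. By \eqref{eq:inner} and continuity of translation, $m(\PP_i^n\triangle P_i^{q_i})\to0$. As the $\PP_i^n$ are disjoint, the open sets $\inte P_i^{q_i}\cap\inte P_j^{q_j}$ are null for $i\neq j$, hence empty. So $Q\in\Gamma$, and the sum of the installation and lost demand costs tends to $G(Q)$. By Lemma \ref{lem:data} and continuity in measure, we may also assume that $v_i^{K_i^n}\to u_i(\cdot,q_i)$ $\mu$-almost everywhere.

By \eqref{eq:r1} there are disjoint Borel sets $A_i^n\subseteq\Omega\setminus\bigcup_j\PP_j^n$ with $\mu(A_i^n\cap R)=x_{iR}^n$, and with $A_i^n\cap R=\emptyset$ when $x_{iR}^n=0$. By \eqref{eq:r2}, $\mu$-almost every point of $\Omega(Q)\setminus T_i(Q)$ is eventually outside $A_i^n$. Moreover $A_i^n\setminus\Omega(Q)\subseteq\bigcup_j(P_j^{q_j}\setminus\PP_j^n)$. Hence $\mu(A_i^n\setminus T_i(Q))\to0$. By \eqref{eq:r3},
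\[
\mu\Big(\Omega(Q)\setminus\bigcup_iA_i^n\Big)\le2\rho\eta_{h_n}+\sum_j\mu(\PP_j^n\cap\Omega(Q))\to0 .
\]
Lemma \ref{lem:repair} gives $\liminf V_{h_n}\ge\varphi(Q)\ge V$. Since $V_{h_n}\le V$, we get $V_{h_n}\to V=\varphi(Q)$. The sequence $h_n$ was arbitrary, so assertions 1 and 2 follow.

By assertion 2, every cluster point of $\bar Q_h$ minimizes $\varphi$. Under the hypothesis of assertion 3, $\varphi$ is continuous at such points by Theorem \ref{thm:U}. This completes the proof.
\end{proof}

For piecewise linear costs, $\mathrm{RBL}_h$ is a MILP similar to the one in \cite{MPR}. Use binary variables $\theta_{iK}$ with $\sum_K\theta_{iK}=1$ for the choice of $K_i$. Disjointness, \eqref{eq:r1} and \eqref{eq:r3} are linear in these variables. With further binary variables $\tau_{iR}\ge x_{iR}$, real variables $y_R$ and a large constant $M$, condition \eqref{eq:r2} becomes
\[
y_R\le a_i+\sum_Kv_i^K(R)\,\theta_{iK}\le y_R+2\eta_h+M(1-\tau_{iR}).
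\]

\section{Solution approaches with error bounds}\label{sec:sol}

Theorem \ref{thm:grid} finds the optimal value and the optimal locations in the limit. In the presence of ties it does not provide a nearly optimal suitable solution at a finite stage, and Section \ref{sec:ex} shows that the grid may contain none. We therefore discretize only the measures and leave the locations continuous.

\subsection{Aggregation of the demand}

Assume that $\Omega$, the $P_i$ and the graphs of the $u_i$ are semialgebraic. This allows $\ell_p$ norms with rational $p$, polyhedral gauges, farthest-point distances and tariffs with finitely many jumps. By the Tarski--Seidenberg theorem there is an integer $\sigma$ such that each of the sets
\[
\Omega,\qquad\{(q,z):q\in\inte P_i^z\},\qquad\{(q,z,z')\in\Omega^3:a_i+u_i(q,z)\le a_j+u_j(q,z')\}
\]
is a Boolean combination of sign conditions on at most $\sigma$ polynomials of degree at most $\sigma$. Assume also that $D,B\le\Lambda$ and that $I_i,C_i,L$ are $\Lambda$-Lipschitz. In this subsection $c$ denotes constants depending only on $d,\sigma,\Lambda$ and the diameter of $\Omega$.

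For a probability measure $\nu$ and a finite measure $\nu'$ on $\Omega$, set
\[
\varphi(Q;\nu,\nu')=\sum_iI_i\big(\nu'(\inte P_i^{q_i})\big)+L\big(1-\nu(\Omega(Q))\big)+\min_{\omega\in W_\nu(Q)}\sum_iC_i(\omega_i).
\]
Thus an atom may be split among its cheapest facilities. By Lemma \ref{lem:loads}, $\varphi(\cdot\,;\mu,\beta)=\varphi$.

Let $N=|\bm\Omega|$. In each cell $R$ draw points $p_R$ and $p'_R$ from the normalized restrictions of $\mu$ and $\beta$ to $R$, all independently. A point is omitted if the corresponding mass is zero. This is jittered sampling, as used by Beck (see \cite{BC}). Put
\[
\mu_h=\sum_R\mu(R)\,\delta_{p_R},\qquad\beta_h=\sum_R\beta(R)\,\delta_{p'_R},\qquad\varphi_h=\varphi(\cdot\,;\mu_h,\beta_h).
\]
The function $\varphi_h$ takes finitely many values, so it has a minimizer in $\Gamma$.

Write $T_S(Q)=\bigcup_{i\in S}T_i(Q)$. The following lemma deals with ties. It rests on the greedy description of the base polytope of a polymatroid \cite{Edm}.

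\begin{Lem}\label{lem:poly}
Suppose that $|\mu(T_S(Q))-\nu(T_S(Q))|\le\delta$ for all $S$. Then $W_\mu(Q)$ and $W_\nu(Q)$ are at Hausdorff distance at most $2\delta$ in the $\ell_\infty$ norm.
\end{Lem}
\begin{proof}
For an ordering $\pi$ of the facilities, let $\omega_\nu^\pi\in W_\nu(Q)$ be the load vector obtained by sending each customer to the first of its cheapest facilities. A linear functional whose coefficients are nonincreasing along $\pi$ is maximized on each $\Delta_S$ at its first vertex, and hence on $W_\nu(Q)$ at $\omega_\nu^\pi$. So $W_\nu(Q)$ is the convex hull of the vectors $\omega_\nu^\pi$, and likewise for $\mu$. With $S_k=\{\pi(1),\dots,\pi(k)\}$, coordinate $\pi(k)$ of $\omega_\nu^\pi$ equals $\nu(T_{S_k}(Q))-\nu(T_{S_{k-1}}(Q))$. Thus $\|\omega_\mu^\pi-\omega_\nu^\pi\|_\infty\le2\delta$, and the bound passes to convex combinations.
\end{proof}

We need two facts from real algebraic geometry.
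\begin{itemize}
\item[(F1)] Any $t$ polynomials of degree at most $\sigma$ on $\R^k$ realize at most $(c_0\sigma t)^k$ sign vectors in $\{-,0,+\}^t$, where $c_0$ is an absolute constant \cite{War,PR}.
\item[(F2)] Let $Y$ be the set of zeros, in a ball of radius $r$, of a nonzero polynomial of degree at most $\sigma$ on $\R^d$. For $\eps\le r$, the $\eps$-neighborhood of $Y$ has volume at most $c(d,\sigma)\,\eps r^{d-1}$ \cite{Won}.
\end{itemize}
Let $\mathcal E$ be the family of all sets $T_S(Q)$ and $\inte P_i^{q_i}$ with $Q\in\Gamma$.

\begin{Lem}\label{lem:sample}
Let $0<h\le1/2$. With probability at least $1-h$, for all $E\in\mathcal E$,
\[
|\mu(E)-\mu_h(E)|+|\beta(E)-\beta_h(E)|\le c\,\rho^{3/2}h^{(d+1)/2}\sqrt{\log(\rho/h)} .
\]
\end{Lem}
\begin{proof}
Given $S$ or $i$, membership of $q$ in the corresponding set is decided by the signs of a fixed list of $s\le2\sigma\rho^2$ polynomials in $(q,Q)$. By (F1), applied in the $d\rho$ variables $Q$, the family $\mathcal E$ has at most
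$\Pi=(2^\rho+\rho)(2c_0\sigma sN)^{d\rho}$
traces on any $2N$ points. As $N\le ch^{-d}$, we have $\log\Pi\le c\rho\log(\rho/h)$.

Say that $E$ \emph{cuts} a cell if the cell meets both $E$ and its complement. In that case one of the $s$ polynomials, with $Q$ fixed, is not identically zero and vanishes somewhere in the cell. By (F2) with $\eps=\sqrt d\,h$, each $E\in\mathcal E$ cuts at most $n_0=c\rho^2h^{1-d}$ cells of $\bm\Omega$.

Let $X=\sup_{E\in\mathcal E}|\mu(E)-\mu_h(E)|$. This is a supremum of a jointly Borel function over a Borel set of parameters, so it is measurable for the completed probability. Take an independent copy $(\tilde p_R)$ of the sample and independent uniform signs $\epsilon_R$. The mean of $\mu_h(E)$ is $\mu(E)$. So Jensen's inequality and the usual symmetrization give, for $\lambda>0$,
\[
\mathbb E\,e^{\lambda X}\le\mathbb E\exp\Big(\lambda\sup_{E\in\mathcal E}\Big|\sum_R\epsilon_R\,\mu(R)\big(\one_E(p_R)-\one_E(\tilde p_R)\big)\Big|\Big).
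\]
Condition on the two samples. There are at most $\Pi$ different coefficient vectors in the sum. Only cells cut by $E$ contribute, so each vector has at most $n_0$ nonzero entries, all of size at most $w=\Lambda h^d$. Using $\cosh t\le e^{t^2/2}$, we obtain
$\mathbb E\,e^{\lambda X}\le2\Pi\exp(\lambda^2w^2n_0/2)$.
Markov's inequality with the best $\lambda$ shows that
\[
X\le w\sqrt{2n_0\log(4\Pi/h)}
\]
with probability at least $1-h/2$. This bound has the required order. The same argument applies to $\beta$.
\end{proof}

\begin{Thm}\label{thm:rate}
Under the assumptions of this subsection, let $0<h\le1/2$. With probability at least $1-h$,
\[
\sup_{Q\in\Gamma}|\varphi(Q)-\varphi_h(Q)|\le\eps_h:=c\,\rho^{5/2}h^{(d+1)/2}\sqrt{\log(\rho/h)} .
\]
In that case $|V-\min_\Gamma\varphi_h|\le\eps_h$, and every minimizer $Q\in\Gamma$ of $\varphi_h$ satisfies $\varphi(Q)\le V+2\eps_h$.
\end{Thm}
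\begin{proof}
Let $\delta$ be the bound in Lemma \ref{lem:sample}. The installation terms differ by at most $\Lambda\rho\delta$. Since $\Omega(Q)=T_{\{1,\dots,\rho\}}(Q)$, the lost demand terms differ by at most $\Lambda\delta$. By Lemma \ref{lem:poly}, the congestion terms differ by at most $2\Lambda\rho\delta$. This proves the uniform estimate, and the other assertions follow from it.
\end{proof}

For a fixed instance $N$ has order $h^{-d}$, so the error is $O(N^{-1/2-1/(2d)}\sqrt{\log N})$. In the plane this is $O(h^{3/2}\sqrt{\log(1/h)})$. It is smaller than the mesh size, although $\varphi$ may be discontinuous.

\subsection{Optimality of the exponent}

No choice of points and weights gives a better exponent. To show this we build an instance in which the true loads never change and every error in them lowers the computed cost. The Fourier estimate that ends the proof is the classical one of Beck and Montgomery for balls on the torus \cite{BC,Mon}.

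\begin{Thm}\label{thm:lower}
For each $d$ there are $c_d>0$ and an instance satisfying the assumptions of Theorem \ref{thm:rate}, with two facilities, continuous utilities and negligible ties, such that
\[
V-\min_{Q\in\Gamma}\varphi(Q;\nu,\nu')\ge c_d\,N^{-1/2-1/(2d)}
\]
for every $N$, every probability measure $\nu$ supported on at most $N$ points of $\Omega$, and every $\nu'$.
\end{Thm}
\begin{proof}
Let $b\le1$ be the volume of a Euclidean ball of radius $1/2$, and let $v=b/(1+b)$. Take $\Omega=X_1\cup X_2\cup X_3$, where
\[
X_1=[0,1]^d,\qquad X_2=[2,2+b]\times[0,1]^{d-1},\qquad X_3=[4,20]^d .
\]
Let $\mu$ be uniform on $X_1\cup X_2$, and let $P_1=P_2=[-1,1]^d$. The facilities fit only in $X_3$. Put $a_1=a_2=1$ and $r(z)=\dist(z^{(1)},\Z)\in[0,1/2]$, and define
\[
u_1(q,z)=\begin{cases}\dist(q-z,\Z^d),&q\in X_1,\\ q^{(1)}-2,&q\in X_2,\\ 1,&q\in X_3,\end{cases}
\qquad
u_2(q,z)=\begin{cases}r(z),&q\in X_1,\\ b-b\,(2r(z))^d,&q\in X_2,\\ 0,&q\in X_3.\end{cases}
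\]
These functions are continuous and semialgebraic on $\Omega\times\Omega$, and ties are negligible. Finally, take $B=0$, $I_1=I_2=L=0$, $C_1(t)=\min\{t,v\}$ and $C_2(t)=\min\{t,1-v\}$.

Let $z$ be the class of $q_1$ in the torus $\mathbb T^d=\R^d/\Z^d$, and let $r=r(q_2)$. Every pair $(z,r)\in\mathbb T^d\times[0,1/2]$ comes from a suitable solution. Let $E(z,r)$ be the set where facility 1 is strictly cheaper. Its part in $X_1$ corresponds to the open ball $\mathcal B(z,r)$ of the torus, of volume $b(2r)^d$. Its part in $X_2$ is a slab of volume $b-b(2r)^d$ that does not depend on $z$. So the loads are always $(v,1-v)$, and $V=1$.

Let $\delta=1-\min_\Gamma\varphi(\cdot\,;\nu,\nu')$. Giving all ties to facility 2 and writing $t=\nu(E(z,r))$, we get
$\varphi(Q;\nu,\nu')\le C_1(t)+C_2(1-t)=1-|t-v|$.
Therefore
\begin{equation}\label{eq:disc}
|\nu(E(z,r))-v|\le\delta\qquad\text{for all }z,r.
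\end{equation}
Let $\lambda$ be the image in $\mathbb T^d$ of the restriction of $\nu$ to $X_1$, and let $s$ be its mass. We may assume $\delta\le v/2$. For $r=1/2$ the slab is empty, so \eqref{eq:disc} gives $s\ge v/2$. For each $r$, \eqref{eq:disc} also shows that $z\mapsto\lambda(\mathcal B(z,r))$ stays within $\delta$ of a constant. Parseval's identity yields
\begin{equation}\label{eq:pars}
\delta^2\ge\sum_{k\in\Z^d\setminus\{0\}}|\widehat\lambda(k)|^2\,\frac{r^d}{|k|^d}\,J_{d/2}(2\pi r|k|)^2 ,
\end{equation}
where $J_{d/2}$ is the Bessel function. In the rest of the proof, $c$ denotes positive constants depending only on $d$. The expansion $J_{d/2}(t)=\sqrt{2/(\pi t)}\cos(t-(d+1)\pi/4)+O(t^{-3/2})$ gives $\int_0^Tt^dJ_{d/2}(t)^2dt\ge cT^d$ for $T\ge\pi$. Averaging \eqref{eq:pars} over $r\in[0,1/2]$, we obtain
\[
\delta^2\ge c\sum_{k\ne0}|\widehat\lambda(k)|^2\,|k|^{-d-1}.
\]

Let $n=\lceil(2N)^{1/d}\rceil$. The Fej\'er kernel $F(x)=\sum_{\|k\|_\infty<n}\prod_l(1-|k_l|/n)\,e^{2\pi\mathrm i k\cdot x}$ is nonnegative, and $F(0)=n^d$. Keeping only the diagonal terms and using the Cauchy--Schwarz inequality,
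\[
\sum_{\|k\|_\infty<n}|\widehat\lambda(k)|^2\ge\iint F(x-y)\,d\lambda(x)\,d\lambda(y)\ge\frac{n^ds^2}{N}\ge2s^2 .
\]
The term $k=0$ equals $s^2$. Hence $\delta^2\ge c\,s^2n^{-d-1}\ge c\,N^{-1-1/d}$.
\end{proof}

\subsection{A mixed-integer linear formulation}

Keep the assumptions of Theorem \ref{thm:rate} and suppose that the data are \emph{polyhedral}. By this we mean that $\Omega$ and the $P_i$ are finite unions of polytopes, the costs are piecewise linear, and $u_i(q,z)=g_i(q-z)$, where $g_i$ is affine on each member of a finite partition of $\R^d$ into relatively open polyhedra. The $g_i$ may be discontinuous. Constants may now also depend on the largest number of pieces and inequalities in any one of these descriptions.

Let $\mathcal G_i$ be the closure of the graph of $(g_i,\one_{\inte P_i})$ over the difference set $\Omega-\Omega$. The condition $Q\in\Gamma$ says that $q_i\in\Omega_i$ and that $q_i-q_j\in(\Omega-\Omega)\setminus(\inte P_j-\inte P_i)$ for $i\ne j$. These sets and the $\mathcal G_i$ are compact and, by Fourier--Motzkin elimination, Boolean combinations of boundedly many linear inequalities. So each is a union of boundedly many polytopes. Membership in such a union, or in the graph of a piecewise linear cost on a bounded interval, has a MILP description of bounded size \cite{JL}.

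Consequently, with $M$ a large constant, the following is a MILP:
\begin{align}
\min\quad&\sum_iI_i\Big(\sum_R\beta(R)o'_{iR}\Big)+\sum_iC_i\Big(\sum_R\mu(R)t_{iR}\Big)+L\Big(\sum_{i,R}\mu(R)o_{iR}\Big)\label{eq:m0}\\
\text{s.t.}\quad&Q\in\Gamma,\qquad(p_R-q_i,\,y_{iR},\,o_{iR})\in\mathcal G_i,\qquad(p'_R-q_i,\,y'_{iR},\,o'_{iR})\in\mathcal G_i,\label{eq:m1}\\
&\sum_j(t_{jR}+o_{jR})=1,\qquad0\le t_{iR}\le\tau_{iR},\qquad\tau_{iR}\in\{0,1\},\label{eq:m2}\\
&y_R\le a_i+y_{iR}\le y_R+M(1-\tau_{iR}),\label{eq:m3}
\end{align}
where the constraints range over all $i$ and $R$. Here $y_{iR}$ represents the utility at $p_R$, the variables $o_{iR}$ and $o'_{iR}$ record whether a sample point is covered by facility $i$, and $t_{iR}$ is the fraction of $p_R$ that it serves.

\begin{Thm}\label{thm:milp}
For polyhedral data and $0<h\le1/2$, program \eqref{eq:m0}--\eqref{eq:m3} has $O(\rho N+\rho^2)$ variables, constraints and nonzero coefficients. With probability at least $1-h$, the locations $Q$ in any of its optimal solutions belong to $\Gamma$ and satisfy
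\[
\varphi(Q)\le V+c\,\rho^{5/2}h^{(d+1)/2}\sqrt{\log(\rho/h)} .
\]
\end{Thm}
\begin{proof}
The size bound follows from the construction. For any $Q\in\Gamma$, the true utilities and indicators, together with any division of the uncovered atoms among their cheapest facilities, give a feasible point. So the optimal value is at most $\min_\Gamma\varphi_h$.

The map $(g_i,\one_{\inte P_i})$ is continuous outside a union $\mathcal H_i$ of at most $c$ hyperplanes. Call a sample point \emph{exceptional} if it lies in $q_i+\mathcal H_i$ for some $i$. At all other sample points, \eqref{eq:m1} forces the true values, and \eqref{eq:m2}--\eqref{eq:m3} send uncovered demand to cheapest facilities.

The sample points are independent and have densities. So, almost surely, no translate of one of these hyperplanes contains two of the $p_R$ or two of the $p'_R$. Then, for every $Q$, each set $q_i+\mathcal H_i$ contains at most $c$ sample points, each of weight at most $\Lambda h^d$. Correct the indicators and the allocation at the exceptional points. This changes the argument of each $I_i$ by at most $ch^d$. It changes the lost demand, and the load vector in the $\ell_1$ norm, by at most $c\rho h^d$. Hence the locations $Q$ in an optimal solution satisfy $\varphi_h(Q)\le\min_\Gamma\varphi_h+c\rho h^d$. Theorem \ref{thm:rate} gives $\varphi(Q)\le V+2\eps_h+c\rho h^d$, and $h^d\le h^{(d+1)/2}$.
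\end{proof}

For comparison, the formulation of \cite{MPR} stores up to $\rho N^2$ utility coefficients.

\subsection{An example}\label{sec:ex}

The following instance is polyhedral and has continuous utilities, so Theorems \ref{thm:M}, \ref{thm:grid} and \ref{thm:milp} apply to it. It shows that ties cannot be ignored and that the locations cannot be confined to a grid.

Let $\Omega=[0,10]^2$ with uniform demand, and let $P_1=P_2$ be the unit ball of the $\ell_1$ norm. Take $u_i(q,z)=\|q-z\|_1$, $a_2-a_1=\sqrt5$, $B=0$, $I_1=I_2=L=0$ and
\[
C_1(t)=\big(t-\tfrac{383}{400}\big)_+,\qquad C_2(t)=\big(t-\tfrac1{400}\big)_+ .
\]
The loads satisfy $\omega_1+\omega_2=384/400$, so the planner pays $|\omega_2-1/400|$.

Put $\ell=\|q_1-q_2\|_1\ge2$. The cost of using facility 1 minus that of using facility 2 is at most $\ell-\sqrt5$. Equality holds on a quadrant with apex $q_2$ that points away from $q_1$. The unit square at the apex of this quadrant lies in $\Omega$ and misses facility 1, and half of it is outside facility 2. So the quadrant contains demand to be served of mass at least $1/200$.

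If $\ell<\sqrt5$, then $\omega_2=0$. If $\ell>\sqrt5$, then $\omega_2\ge1/200$. If $\ell=\sqrt5$, every value $\omega_2\in[0,1/200]$ is possible. Thus $V=0$, and the optimal locations are exactly those with $\ell=\sqrt5$, all of which have ties of positive mass. Every suitable solution with rational coordinates costs at least $1/400$.

For these facilities the conservative planner utility is $\|q-z\|_1+1$, which gives the same allocations. Hence distinct access costs, proposed after Theorem 2.1 of \cite{MPR} as a way to exclude ties for such utilities, do not exclude them for every norm.

\section{Conclusions}\label{sec:concl}

We have determined exactly which utilities make the bilevel location-allocation problem for dimensional facilities solvable for all densities and costs. The condition is continuity in measure of their differences. It allows arbitrary Borel tariffs and places no restriction on ties. For utilities that are continuous in measure, a relaxed grid scheme gives convergent lower bounds. For semialgebraic data, sampling the demand gives feasible solutions and approximates the optimal value with the best possible exponent.

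Some questions remain. A factor $\sqrt{\log N}$ separates Theorems \ref{thm:rate} and \ref{thm:lower}, and we have not optimized the dependence on $\rho$. The instance in Theorem \ref{thm:lower} has curved market areas when $d\geq 2$, so faster rates may hold for polyhedral data. Finally, our bounds concern accuracy and the size of the programs; their running times in practice have not been tested.

\begin{thebibliography}{99}\small

\bibitem{AN} B. Acciaio, B. A. Neumann: Characterization of transport optimizers via graphs and applications to Stackelberg-Cournot-Nash equilibria. arXiv:2306.03843 (2023).

\bibitem{BC} J. Beck, W. W. L. Chen: Irregularities of Distribution. Cambridge University Press (1987).

\bibitem{BCT} L. Brandolini, L. Colzani, G. Travaglini: Discrepancy and approximation of absolutely continuous measures with atomic measures. J. Geom. Anal. 35, 97 (2025).

\bibitem{Dempe} S. Dempe: Foundations of Bilevel Programming. Kluwer (2002).

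\bibitem{DWW} A. Dvoretzky, A. Wald, J. Wolfowitz: Relations among certain ranges of vector measures. Pacific J. Math. 1, 59--74 (1951).

\bibitem{Edm} J. Edmonds: Submodular functions, matroids, and certain polyhedra. In: Combinatorial Structures and Their Applications, 69--87. Gordon and Breach (1970).

\bibitem{FLRT} R. L. Francis, T. J. Lowe, M. B. Rayco, A. Tamir: Aggregation error for location models: survey and analysis. Ann. Oper. Res. 167, 171--208 (2009).

\bibitem{HMM} S. Hillbrecht, P. Manns, C. Meyer: Bilevel optimization of the Kantorovich problem and its quadratic regularization. Part II: Convergence analysis. arXiv:2211.07287 (2022).

\bibitem{HM} S. Hillbrecht, C. Meyer: Bilevel optimization of the Kantorovich problem and its quadratic regularization. Part I: Existence results. arXiv:2206.13220 (2022).

\bibitem{JL} R. G. Jeroslow, J. K. Lowe: Modelling with integer variables. Math. Programming Stud. 22, 167--184 (1984).

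\bibitem{LM} M. B. Lignola, J. Morgan: Stability of regularized bilevel programming problems. J. Optim. Theory Appl. 93, 575--596 (1997).

\bibitem{MaPa} L. Mallozzi, A. Passarelli di Napoli: Optimal transport and a bilevel location-allocation problem. J. Global Optim. 67, 207--221 (2017).

\bibitem{MP} L. Mallozzi, J. Puerto: The geometry of optimal partitions in location problems. Optim. Lett. 12, 203--220 (2018).

\bibitem{MPR} L. Mallozzi, J. Puerto, M. Rodr\'iguez-Madrena: On location-allocation problems for dimensional facilities. J. Optim. Theory Appl. 182, 730--767 (2019). Results are numbered as in arXiv:1806.10074.

\bibitem{Mat} J. Matou\v sek: Geometric Discrepancy: An Illustrated Guide. Springer (1999).

\bibitem{Mon} H. L. Montgomery: Ten Lectures on the Interface between Analytic Number Theory and Harmonic Analysis. American Mathematical Society (1994).

\bibitem{PR} R. Pollack, M.-F. Roy: On the number of cells defined by a set of polynomials. C. R. Acad. Sci. Paris S\'er. I 316, 573--577 (1993).

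\bibitem{War} H. E. Warren: Lower bounds for approximation by nonlinear manifolds. Trans. Amer. Math. Soc. 133, 167--178 (1968).

\bibitem{Won} R. Wongkew: Volumes of tubular neighbourhoods of real algebraic varieties. Pacific J. Math. 159, 177--184 (1993).

\end{thebibliography}
\end{document}
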